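# Halfspace depth with few values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laketa, Pokorný and Nagy proved that a finite Borel measure on $\mathbb R^d$ whose halfspace depth takes finitely many values is finitely atomic. We show that if the depth takes $m$ positive values, then the measure consists of at most $(d+1)(1+d+\dots+d^{m-1})$ atoms. We also prove a stable version, in which the values need only lie in a few short intervals. The bound is attained for $d=1$ and for $m=1$. For every $d\ge2$ we construct measures with at most $m$ positive depth values and at least $2^{cm}$ atoms, where $c>0$ is a small absolute constant. The exponential growth in $m$ is thus genuine, although its exact base remains open. Finally, for $d\ge 2$ a depth with countably many values need not come from an atomic measure. There are probability measures, arbitrarily close in total variation to the uniform distribution on a circle, whose positive depth values form a sequence decreasing to zero.

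**Keywords:** atomic measure; halfspace depth; Helly's theorem; simple depth; Tukey depth.

**MSC2020 subject classifications:** 62H05; 62G35; 52A35.

## 1 Introduction: counting depth values

The halfspace depth [3, 12] ranks the points of $\mathbb R^d$ by how hard it is to separate them from the mass of a measure. For $\mu$ in the set $\mathcal M(\mathbb R^d)$ of finite Borel measures, it is given by
$$D(x;\mu)=\inf\{\mu(H)\colon H\text{ is a closed halfspace containing }x\}. \tag{1.1}$$
The depth does not determine $\mu$ in general [8]. It does distinguish between finitely atomic measures [4, 11], and these can be reconstructed from it [5]. It is therefore natural to ask what can be learned about $\mu$ from the set of its depth values
$$R(\mu)=\{D(x;\mu)\colon x\in\mathbb R^d\}.$$

Laketa, Pokorný and Nagy [7] call the depth *simple* if $R(\mu)$ is finite. Their main theorem [7, Theorem 3.3] says that this happens exactly when $\mu$ is finitely atomic. Two questions remain.

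First, their proof is by contradiction, and it gives no bound on the number of atoms in terms of the number of depth values. We know of no such bound elsewhere. The depths of the data points themselves have been described for point sets in general position [1], but these depths can all be equal, however large the set.

Second, [7] considers whether $R(\mu)$ is countable exactly when $\mu$ is purely atomic. An atomic measure with uncountable $R(\mu)$ is given there, and the opposite implication is left undecided. Related restrictions on the support and the atoms of a general measure appear in [6].

We answer both questions. A measure with $m$ positive depth values has at most $(d+1)(1+d+\dots+d^{m-1})$ atoms and no other mass. This is a special case of Theorem 3.2, which assumes only that $R(\mu)$ is covered by $m+1$ short intervals. In every fixed dimension $d\geq2$, the largest possible number of atoms is indeed exponential in $m$ (Theorem 3.4). Countability of $R(\mu)$, on the other hand, does not force atomicity when $d\ge2$. A single decreasing sequence of values is compatible with a non-atomic part of almost full mass (Theorem 3.7).

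Section 2 collects the tools, and Section 3 contains the results. The upper bound combines two known ideas. One is to translate a halfspace until it touches a central region, as in the proofs of [7, Lemmas 3.1 and 3.5]. The other is the use of Helly's theorem familiar from the centerpoint theorem [9]. Applying them alternately, one depth level at a time, gives a proof that relies neither on the theorem of [7] nor on flag halfspaces.

### Notations

The *central regions* of $\mu$ are $D_\alpha(\mu)=\{x\colon D(x;\mu)\ge\alpha\}$. We write $\mathbb S^{d-1}$ for the unit sphere, $B$ for the open unit disc in $\mathbb R^2$, and $|\cdot|$ for the Euclidean norm. With $d$ fixed, put
$$a_0=0,\qquad a_i=1+d\,a_{i-1}=1+d+\dots+d^{i-1}\quad(i\ge1).$$

## 2 Preliminaries: halfspaces and arcs

An open halfspace containing $x$ contains a closed one containing $x$, and a closed halfspace is a decreasing intersection of open ones. Hence (1.1) is unchanged if open halfspaces are used. The complement of $D_\alpha(\mu)$ is therefore the union of all open halfspaces of mass less than $\alpha$. In particular $D_\alpha(\mu)$ is closed and convex, and the depth is upper semicontinuous. For $\alpha>0$ the region is also bounded, because $\mu$ is finite.

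Call $v\in\mathbb S^{d-1}$ *generic* if the restriction of $\mu$ to each hyperplane orthogonal to $v$ is carried by at most one point.

**Lemma 2.1.** *Let $\mu\in\mathcal M(\mathbb R^d)$, and let $K$ be a compact subset of an open halfspace $G$ with $\mu(G)<\gamma$. Then $K$ lies in an open halfspace $G'$ with a generic normal and $\mu(G')<\gamma$.*

*Proof.* For $x\ne y$, the unit vectors orthogonal to $x-y$ form a null subset of the sphere. By Fubini's theorem, almost every $v$ satisfies
$$(\mu\otimes\mu)\{(x,y)\colon x\ne y,\ \langle x-y,v\rangle=0\}=0 .$$
A hyperplane orthogonal to such a $v$ cannot contain two disjoint sets of positive mass, so $v$ is generic.

Write $G=\{y\colon\langle y,v\rangle>c\}$ and choose $c'$ with $c<c'<\min_{y\in K}\langle y,v\rangle$. Take generic $v_n\to v$ and put $G_n=\{y\colon\langle y,v_n\rangle>c'\}$. Then $K\subset G_n$ for large $n$. Also $\limsup_n G_n\subset G$, so Fatou's lemma gives $\limsup_n\mu(G_n)\le\mu(G)<\gamma$. □

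Helly's theorem [10, Section 1.1] states that if finitely many convex subsets of $\mathbb R^d$ have empty intersection, then so do some at most $d+1$ of them.

**Lemma 2.2.** *Let $\mu\in\mathcal M(\mathbb R^d)$, and let $K$ be a compact convex set disjoint from $D_\gamma(\mu)$. Then $K$ is covered by at most $d+1$ open halfspaces of mass less than $\gamma$. If $D_\gamma(\mu)\neq\emptyset$, then $d$ of them suffice.*

*Proof.* By compactness, finitely many open halfspaces of mass less than $\gamma$ cover $K$. Apply Helly's theorem to their complements together with $K$. All the complements contain $D_\gamma(\mu)$. If this set is non-empty, the subfamily with empty intersection must include $K$, and so includes at most $d$ complements. □

Both of our examples live on the circle $\mathbb S^1$. They serve in every dimension $d\ge2$: the depth of a measure carried by a plane in $\mathbb R^d$ equals its planar depth on that plane and vanishes elsewhere.

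For $x\in B$, an *$x$-arc* is a closed arc of $\mathbb S^1$ whose chord contains $x$. If $\mu$ is carried by $\mathbb S^1$, then
$$D(x;\mu)=\begin{cases}\inf\{\mu(J)\colon J\text{ is an }x\text{-arc}\}&\text{if }|x|<1,\\ \mu(\{x\})&\text{if }|x|=1,\\ 0&\text{if }|x|>1.\end{cases} \tag{2.1}$$
An $x$-arc attaining the infimum is called *minimizing*. Let $T_xu$ be the other end of the chord from $u\in\mathbb S^1$ through $x$. The map $T_x$ preserves orientation and has no fixed point, and $T_xu$ is smooth in $(x,u)$. The intersecting chords theorem and similarity of triangles give
$$|x-u|\,|x-T_xu|=1-|x|^2,\qquad |T_xu-T_xu'|=|u-u'|\,\frac{|x-T_xu|}{|x-u'|}. \tag{2.2}$$
The arc distance between two points of $\mathbb S^1$ is at most $\pi/2$ times their Euclidean distance.

## 3 Halfspace depth with few values

Our first observation is that a nearly minimizing halfspace keeps almost all of its mass beyond a central region, with the exception of one atom.

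**Lemma 3.1.** *Let $\mu\in\mathcal M(\mathbb R^d)$, and let $P\subseteq D_\alpha(\mu)$ be non-empty and compact. Let $\delta>0$, and let $G$ be an open halfspace with $\mu(G)<\alpha+\delta$. For every compact $K\subset G$ there are a point $z$ and an open halfspace $W$ disjoint from $P$ such that*
$$\mu\big(K\setminus(W\cup\{z\})\big)<\delta .$$

*Proof.* By Lemma 2.1, $K\subset G'=\{y\colon\langle y,v\rangle>c\}$ with $v$ generic and $\mu(G')<\alpha+\delta$. Put $h=\max_{y\in P}\langle y,v\rangle$ and $W=\{y\colon\langle y,v\rangle>h\}$. Let $z$ be a point carrying all the mass of the boundary of $W$.

If $h\le c$, then $K\subset W$. Otherwise the closure $\overline W$ lies in $G'$. It meets $P$, so $\mu(\overline W)\ge\alpha$ and $\mu(G'\setminus\overline W)<\delta$. □

Alternating Lemmas 3.1 and 2.2 yields the main result.

**Theorem 3.2.** *Let $\mu\in\mathcal M(\mathbb R^d)$, $m\ge0$ and $\varepsilon\ge0$. Suppose that for some $0=\alpha_0\le\alpha_1\le\dots\le\alpha_m$,*
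$$R(\mu)\subseteq\bigcup_{i=0}^m[\alpha_i,\alpha_i+\varepsilon].$$
*Then there is a set $S$ of at most $(d+1)a_m$ points with*
$$\mu(\mathbb R^d\setminus S)\le(d+1)\,a_{m+1}\,\varepsilon .$$

*Proof.* For a Borel set $A$, let $t_n(A)$ be the infimum of $\mu(A\setminus S)$ over sets $S$ of at most $n$ points. It is attained by taking the heaviest atoms in $A$. The quantity $t_n(A)$ is non-decreasing in $A$ and non-increasing in $n$, and
$$t_{n+n'}(A\cup A')\le t_n(A)+t_{n'}(A'). \tag{3.1}$$
In particular $t_n(A)\le t_n(K)+\mu(A\setminus K)$. So if $A$ is an open halfspace or $\mathbb R^d$, it suffices to bound $t_n$ on the compact convex subsets of $A$.

Fix $\delta>\varepsilon$ and put $\gamma_i=\alpha_i+\delta$. Since $D_{\gamma_m}(\mu)$ is empty, there is a first index $p\le m$ with $D_{\gamma_p}(\mu)=\emptyset$. We prove by induction on $i=0,\dots,p$ that
$$t_{a_i}(G)\le a_{i+1}\delta\quad\text{for every open halfspace }G\text{ with }\mu(G)<\gamma_i. \tag{3.2}$$
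For $i=0$ this only says that $\mu(G)\le\delta$.

Let $1\le i\le p$. The set $P=D_{\gamma_{i-1}}(\mu)$ is non-empty and compact. The depth of each of its points exceeds $\alpha_{i-1}+\varepsilon$, and is therefore at least $\alpha_i$. Take $G$ as in (3.2) and a compact set $K\subset G$. Lemma 3.1 with $\alpha=\alpha_i$ gives an open halfspace $W$, disjoint from $P$, such that
$$t_1(K\setminus W)\le\delta .$$
By Lemma 2.2, every compact convex subset of $W$ is covered by at most $d$ open halfspaces of mass less than $\gamma_{i-1}$. The induction hypothesis and (3.1) then give
$$t_{d\,a_{i-1}}(W)\le d\,a_i\,\delta .$$
Adding the last two estimates, we get $t_{a_i}(K)\le(1+d\,a_i)\delta=a_{i+1}\delta$. This proves (3.2).

Since $D_{\gamma_p}(\mu)=\emptyset$, Lemma 2.2 covers any compact convex set by at most $d+1$ open halfspaces of mass less than $\gamma_p$. By (3.1) and (3.2),
$$t_{(d+1)a_m}(\mathbb R^d)\le t_{(d+1)a_p}(\mathbb R^d)\le(d+1)a_{p+1}\delta\le(d+1)a_{m+1}\delta .$$
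Let $\delta$ decrease to $\varepsilon$. □

Theorem 3.2 applies whenever the depth is uniformly within $\varepsilon/2$ of some function with at most $m$ non-zero values. That function need not be a depth. The case $\varepsilon=0$ is the quantitative form of [7, Theorem 3.3].

**Corollary 3.3.** *If the depth of $\mu\in\mathcal M(\mathbb R^d)$ takes at most $m$ positive values, then $\mu$ is purely atomic and has at most $(d+1)(1+d+\dots+d^{m-1})$ atoms.*

For $d=1$ the bound is $2m$, and it is attained by $2m$ atoms of equal mass. For $m=1$ it is $d+1$, and it is attained by equal masses at the vertices of a simplex.

### Simple depths with exponentially many atoms

These two cases might suggest that the true bound is $(d+1)m$. In fact no polynomial in $m$ is a valid bound, even in the plane. Let $n_d(m)$ be the largest number of atoms of a measure in $\mathcal M(\mathbb R^d)$ with at most $m$ positive depth values.

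**Theorem 3.4.** *There is an absolute constant $c>0$ such that for all $d\ge2$ and $m\ge1$,*
$$2^{cm}\le n_d(m)\le(d+1)\frac{d^m-1}{d-1}.$$

The proof gives $c=10^{-24}$, which we have not tried to optimize. The atoms are placed on the circle in a Cantor-like pattern, so that a minimizing arc can end only in the first few generations below its own scale.

*Proof.* The upper bound is Corollary 3.3. For the lower bound we may take $d=2$. Put
$$N=10^{11},\qquad r=10^{-12},\qquad s_j=r^{j+1}\quad(j\ge-1).$$

A *cell of generation* $j\ge0$ is a closed arc of length $100s_j$. On it we use the coordinate $t\in[-50,50]$, the signed arc length from its midpoint in units of $s_j$. Start with one cell of generation $0$. Each cell of generation $j$ has two *children* of generation $j+1$, centered at $t=\pm10$.

Fix $k\ge0$. In each cell of generation $j\le k$ place four *blocks*, each consisting of $N$ atoms of mass $10^{-j}/N$:

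- two inner blocks, at $t=\pm(8+i/N)$ for $i=1,\dots,N$;
- two outer blocks, at $t=\pm(40+i/N)$ for $i=1,\dots,N$.

These are the *atoms of generation* $j$. Let $\mu$ be the resulting measure. It has $4N(2^{k+1}-1)\ge2^{k+2}$ atoms. A block of generation $j$ has mass $10^{-j}$. All cells of generation $j$ have the same mass $w_j$, and
$$w_j\le4\cdot10^{-j}\,(1+5^{-1}+5^{-2}+\cdots)=5\cdot10^{-j}. \tag{3.3}$$

Take $x\in B$ of positive depth and a minimizing $x$-arc $J$. Let $j$ be the smallest generation of an atom in $J$, and let $C$ be a cell of generation $j$ containing such an atom. If $j\ge1$, then $J$ avoids the blocks of the parent of $C$, so it lies between the inner and outer blocks adjacent to $C$. Thus, for every $j\ge 0$, the arc $J$ has length at most $32s_{j-1}$, it meets no other cell of generation $j$, and all its atoms lie in $C$.

**Lemma 3.5.** *If $j+9\le k$, then neither endpoint of $J$ lies in a cell of generation $j+10$.*

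*Proof.* Let $u,v$ be the endpoints of $J$. Suppose that
$$u\in C_{j+10}\subset C_{j+9}\subset\dots\subset C_{j+1}\subset C,$$
where $C_i$ is a cell of generation $i$. The arc $J$ leads from $u$ to an atom of generation $j$, which is outside $C_{j+1}$. On the way it passes an outer block of each of $C_{j+1},\dots,C_{j+9}$. In particular,
$$\mu(J)\ge10^{-j-1}. \tag{3.4}$$
In each of the following cases we find an $x$-arc lighter than $J$, which is a contradiction.

*Case 1: $v$ lies in a child of $C$.* If $v\in C_{j+1}$, then $J$ contains all four blocks of $C$. The other arc with the same endpoints lies in $C_{j+1}$, and it is lighter by (3.3).

Suppose next that $u$ and $v$ lie in different children. Then $J$ contains both inner blocks or both outer blocks of $C$, so $\mu(J)\ge2\cdot10^{-j}$. The rest of this case uses no other information on $u$ and $v$. By symmetry we may therefore assume that $|x-u|\le|x-v|$ and that $v$ lies in the child at $t=10$. Then $|x-v|\ge|u-v|/2\ge9s_j$.

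Let $v'$ be the point of $C$ with $t=7$, and put $u'=T_xv'$. We have $|v-v'|\le4s_j$, and hence $|x-v'|\ge|x-v|/2$. By (2.2), $|u-u'|\le8s_j$. The short arc between $u'$ and $v'$ is thus an $x$-arc contained in $\{-24\le t\le7\}$. This part of $C$ contains one block and one child, so its mass is at most $1.5\cdot10^{-j}<\mu(J)$.

*Case 2: $|x-u|\le s_{j+6}$.* By (2.2),
$$1-|x|^2\le32\,s_{j+6}\,s_{j-1}\le s_{j+2}^2 .$$
The chord with midpoint $x$ therefore has both ends within distance $2s_{j+2}$ of $u$. As $u\in C_{j+3}$, both ends lie in $C_{j+2}$. By (3.3) and (3.4), the short arc between them has mass at most $5\cdot10^{-j-2}<\mu(J)$.

*Case 3: $v$ lies in no child of $C$, and $|x-u|>s_{j+6}$.* Let $V$ be the set of points within arc distance $s_{j+1}$ of $v$. Atoms of generation greater than $j$ are at arc distance at least $9s_{j+1}$ from $v$. Atoms of generation at most $j$ are at least $s_j/N=10s_{j+1}$ apart. So $V$ contains at most one atom. That atom has generation at least $j-1$, since for $j\geq1$ the arc $V$ lies in the parent of $C$. Consequently
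$$\mu(V)\le10^{1-j}/N=10^{-j-10}.$$

Now rotate the chord about $x$, moving $u'$ from $u$ into $J$ until it reaches the end of $C_{j+9}$. Throughout the rotation $|u-u'|\le100s_{j+9}\le s_{j+6}/2$. By (2.2),
$$|v-T_xu'|\le100s_{j+9}\,\frac{32s_{j-1}}{s_{j+6}/2}=6400\,s_{j+2}<\frac{s_{j+1}}2 .$$
Thus the other endpoint stays in $V$. The arc loses an outer block of $C_{j+9}$, of mass $10^{-j-9}$, and gains at most $10^{-j-10}$. It has become lighter. □

We can now count the depth values. If $j+9\le k$, Lemma 3.5 shows that each cell of generation $j+10$ is contained in $J$ or disjoint from it. If $j+9>k$, such cells carry no mass. The remaining atoms of $J$ have generations $j,\dots,j+9$. In both situations,
$$D(x;\mu)=\mu(J)=a\,\frac{10^{-j-9}}N+b\,w_{j+10}$$
for integers $0\le a\le5\cdot10^{20}$ and $0\le b\le2^{10}$, where the bound on $a$ comes from (3.3). By (2.1), the positive depths on $\mathbb S^1$ have this form too. There are fewer than $10^{24}$ such numbers for each $j\in\{0,\dots,k\}$. Hence $\mu$ has at most $10^{24}(k+1)$ positive depth values.

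Put $c=10^{-24}$. If $cm\ge1$, the choice $k+1=\lfloor cm\rfloor$ gives $n_2(m)\ge2^{k+2}\ge2^{cm}$. If $cm<1$, the vertices of a triangle suffice. □

### Depths with countably many values

On the line, countability of $R(\mu)$ forces $\mu$ to be purely atomic. Indeed, each set of constant depth is a union of at most two intervals, and open intervals of constant depth have no mass [7, Lemma 3.1].

In general dimension, the same conclusion holds under a condition on the order of the values. This can also be obtained by adapting the proof of [7, Lemma 3.5]. We record it for comparison with the theorem that follows.

**Proposition 3.6.** *If $\mu\in\mathcal M(\mathbb R^d)$ and $R(\mu)$ contains no infinite strictly decreasing sequence, then $\mu$ is purely atomic.*

*Proof.* The set $R(\mu)$ is well-ordered, hence countable. Suppose that the non-atomic part $\nu$ of $\mu$ is non-zero. Let $\alpha$ be the smallest value whose level set $\{x\colon D(x;\mu)=\alpha\}$ has positive $\nu$-mass. Then $\nu$ vanishes outside $D_\alpha(\mu)$.

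For $\delta>0$, every open halfspace $G$ with $\mu(G)<\alpha+\delta$ satisfies $\nu(G)\le\delta$. This is trivial for $\alpha=0$, and it follows from Lemma 3.1 with $P=D_\alpha(\mu)$ for $\alpha>0$.

Choose $\beta>\alpha$ with $R(\mu)\cap(\alpha,\beta)=\emptyset$. A closed ball $K$ disjoint from $D_\beta(\mu)$ is disjoint from $D_{\alpha+\delta}(\mu)$ for every $\delta>0$. Lemma 2.2 gives $\nu(K)\le(d+1)\delta$, so $\nu(K)=0$. Countably many such balls cover the level set of $\alpha$, a contradiction. □

Already in the plane, one decreasing sequence is enough to destroy the conclusion.

**Theorem 3.7.** *For every $\varepsilon\in(0,1)$ there is a probability measure $\mu$ on $\mathbb S^1\subset\mathbb R^2$ with the following properties.*

*(i) The measure $\mu$ differs from the uniform distribution on $\mathbb S^1$ by less than $\varepsilon$ on every Borel set. In particular, its atoms have total mass less than $\varepsilon$.*

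*(ii) The set $R(\mu)$ consists of $0$ and a strictly decreasing sequence tending to $0$.*

*Proof.* We first find a nearly uniform density whose minimizing arcs all end in a null set (Lemma 3.8). We then discretize the measure on a small neighborhood of that set, and check that the relevant arcs still end in the discretized part (Lemma 3.9).

Let $\mathcal P$ be the set of positive continuous functions on $\mathbb S^1$. It is open in the Banach space $C(\mathbb S^1)$, so Baire's theorem applies to it. For $f\in\mathcal P$, let $\lambda_f$ be the measure with density $f$ with respect to arc length. Let $M(f)$ be the set of all endpoints of minimizing $x$-arcs of $\lambda_f$, over all $x\in B$. The next lemma is analogous to the fact that a typical continuous function touches its convex envelope only on a very small set; see [2].

**Lemma 3.8.** *For a dense set of $f\in\mathcal P$, the set $M(f)$ has length zero.*

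*Proof.* Parametrize the circle by the angle $\theta$. The $x$-arc running counterclockwise from $\theta$ has mass
$$\varphi_f(x,\theta)=\int_\theta^{T_x\theta}f ,$$
and $D(x;\lambda_f)=\min_\theta\varphi_f(x,\theta)$. Both $\varphi_f$ and $\partial_\theta\varphi_f$ are continuous on $B\times\mathbb S^1$.

Cover $B\times\mathbb S^1$ by countably many products $X\times A$ of the following kind. The set $X\subset B$ is a closed disc, and $A$ is a closed arc lying in the interior of an arc $A'$ with $T_x(A')\cap A'=\emptyset$ for all $x\in X$. For one such product, define the compact set
$$M_{X,A}(f)=\{\theta\in A\colon\varphi_f(x,\theta)=D(x;\lambda_f)\text{ for some }x\in X\}.$$
For $\rho\in(0,1)$, let $\mathcal G$ be the set of $f\in\mathcal P$ for which $M_{X,A}(f)$ has length less than $\rho$. We show that $\mathcal G$ is open and dense.

Let $f\in\mathcal G$, and take an open set $O\supset M_{X,A}(f)$ of length less than $\rho$. On the compact set $X\times(A\setminus O)$, the difference $\varphi_f(x,\theta)-D(x;\lambda_f)$ has a positive lower bound. It remains positive under small uniform perturbations of $f$. So $\mathcal G$ is open.

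For density, fix $f\in\mathcal P$ and $0<\kappa<\min f$. Choose a $1$-periodic $C^1$ function $\psi\ge0$, supported in $(0,\rho/7)+\mathbb Z$, with $|\psi'|\le\kappa$ and $h=\max\psi>0$. Identify $A'$ with a real interval. Put $\psi_n(\theta)=\psi(n\theta)/n$ on the intervals $[i/n,(i+1)/n]$ contained in $A'$, and $\psi_n=0$ elsewhere on the circle. Then $g_n=f+\psi_n'$ belongs to $\mathcal P$ and is within $\kappa$ of $f$. Since $T_x\theta\notin A'$ for $\theta\in A'$,
$$\varphi_{g_n}(x,\theta)=\varphi_f(x,\theta)-\psi_n(\theta)\qquad(x\in X,\ \theta\in A').$$

Let $n$ be large, let $x\in X$, and let $\theta\in A$ satisfy $\psi_n(\theta)=0$. There are points $\theta_-<\theta<\theta_+$ in $A'$, within $1/n$ of $\theta$, at which $\psi_n=h/n$. Uniform continuity of $\partial_\theta\varphi_f$ on $X\times\mathbb S^1$ gives
$$\varphi_{g_n}(x,\theta_\pm)-\varphi_{g_n}(x,\theta)=\partial_\theta\varphi_f(x,\theta)\,(\theta_\pm-\theta)-\frac hn+o\Big(\frac1n\Big),$$
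uniformly in $x$ and $\theta$. For one choice of sign the first term on the right is non-positive. So for large $n$, no such $\theta$ belongs to $M_{X,A}(g_n)$. Hence $M_{X,A}(g_n)\subseteq\{\psi_n>0\}$, a set of length at most $2\pi\rho/7<\rho$. Thus $\mathcal G$ is dense.

Intersect the sets $\mathcal G$ over all the products $X\times A$ and all $\rho\in\{1/2,1/3,\dots\}$. We obtain a residual set of $f$ for which the initial endpoints of minimizing arcs form a null set. By reflection, the same is true of the terminal endpoints. The intersection of the two residual sets is dense. □

Multiplying $f$ by a positive constant does not change $M(f)$. We can therefore choose a probability measure $\lambda=\lambda_f$, differing from the uniform distribution by less than $\varepsilon/2$ on every Borel set, with $M(f)$ null. Choose a compact set
$$E\subset\mathbb S^1\setminus M(f)\quad\text{with}\quad\lambda(E)>1-\varepsilon/2 .$$
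Let $\ell(u)\in[0,1/2]$ be the smallest $\lambda$-mass of an arc joining $u$ to $E$. The function $\ell$ is continuous and vanishes exactly on $E$.

For $0<t\le3/4$, define
$$\omega(t)=\inf\big(\lambda(J)-D(x;\lambda)\big).$$
The infimum is over all closed arcs $J$ with an endpoint in $E$ and $t\le\lambda(J)\le3/4$, and all points $x$ of the closed chord of $J$. These pairs $(J,x)$ form a compact set, on which the difference is lower semicontinuous. The difference is positive for $x\in B$ because $E\cap M(f)=\emptyset$, and for $x\in\mathbb S^1$ because there $D(x;\lambda)=0$. Consequently $\omega$ is non-decreasing and
$$0<\omega(t)\le t .$$

Partition the open set $\mathbb S^1\setminus E$ into countably many half-open arcs $I$, so that each compact subset of $\mathbb S^1\setminus E$ meets only finitely many of them and
$$\lambda(I)\le\tfrac15\,\omega\big(\ell(u)/3\big)\quad\text{for all }u\in I. \tag{3.5}$$
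To do this, split each component into a doubly infinite sequence of compact arcs, on each of which $\ell$ has a positive lower bound, and subdivide each of those finely enough. Pick $z_I\in I$ and define
$$\mu=\lambda|_E+\sum_I\lambda(I)\,\delta_{z_I},$$
where $\delta_z$ is the unit mass at $z$. This probability measure agrees with $\lambda$ on $E$, so it satisfies (i).

Put $e(u)=\lambda(I)$ for $u\in I$, and $e(u)=0$ for $u\in E$. An arc $I$ contributes to $\mu(J)-\lambda(J)$ only if it contains an endpoint of $J$. So for every closed arc $J$ with endpoints $u,v$,
$$|\mu(J)-\lambda(J)|\le e(u)+e(v). \tag{3.6}$$
By (3.5), we have $e\le\ell/15\le1/30$ everywhere, and $e(u)\le\omega(t)/5$ whenever $\ell(u)\le3t$.

**Lemma 3.9.** *For every $s>0$ there is $\eta>0$ with the following property. If $x\in B$ has $D(x;\mu)\ge s$, and $J$ is an $x$-arc with $\mu(J)<D(x;\mu)+\eta$, then $\ell\ge\eta$ at both endpoints of $J$.*

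*Proof.* Suppose not. Then there are $x_n\in B$ and $x_n$-arcs $J_n$, with endpoints $u_n,v_n$, such that
$$D(x_n;\mu)\ge s,\qquad \mu(J_n)-D(x_n;\mu)\to0,\qquad\ell(u_n)\to0 . \tag{3.7}$$
Passing to a subsequence, assume that $x_n\to x$, that the endpoints converge, that the arcs run in the same direction from $u_n$, and that $\lambda(J_n)\to t$.

We have $t>0$. Otherwise $\ell(v_n)\to0$ as well, and (3.6) would give $\mu(J_n)\to0$. Next, some chord through $x_n$ has no atom at either end, so $D(x_n;\mu)\le1/2$. By (3.6) and (3.7), $t\le1/2+1/15<3/4$. Thus $J_n$ converges to an arc $J$ with $\lambda(J)=t$, with an endpoint in $E$, and with $x$ on its closed chord.

Since $e(u_n)\to0$ and $\ell(v_n)\le3t$ for large $n$, estimate (3.6) gives
$$\liminf_n\mu(J_n)\ge t-\tfrac15\omega(t). \tag{3.8}$$

If $x\in B$, let $J'$ be a minimizing $x$-arc of $\lambda$. If $x\in\mathbb S^1$, let $J'=\{x\}$. In both cases $\lambda(J')=D(x;\lambda)\le t-\omega(t)$. Also $J'$ meets $J$: for $x\in B$, this holds because two chords through $x$ coincide or have interlacing endpoints.

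Extend $J'$ at both ends to an arc $J''$ with $\lambda(J'')=\lambda(J')+\omega(t)/5\le t$. Then $\ell\le\lambda(J)+\lambda(J'')\le2t$ on $J''$, and (3.6) gives
$$\mu(J'')\le t-\omega(t)+\tfrac15\omega(t)+\tfrac25\omega(t)=t-\tfrac25\omega(t).$$
The closed halfplane whose trace on the circle is $J''$ contains $x$ in its interior. It therefore contains $x_n$ for large $n$, and then $D(x_n;\mu)\le t-\frac25\omega(t)$. This contradicts (3.7) and (3.8). □

It remains to verify (ii). Fix $s>0$ and take $\eta$ from Lemma 3.9. The compact set $Z=\{\ell\ge\eta\}$ is covered by finitely many closed arcs disjoint from $E$, and $\mu$ is finitely atomic on each of them. Hence the arcs with both endpoints in $Z$ have only finitely many different $\mu$-masses. By (2.1) and Lemma 3.9, every depth value at least $s$ attained in $B$ is one of these masses.

The positive depth values attained on $\mathbb S^1$ are the numbers $\lambda(I)$. There are infinitely many arcs $I$ and their masses are summable, so these values tend to zero. Altogether, $R(\mu)$ is infinite and $R(\mu)\cap[s,\infty)$ is finite for every $s>0$. This is (ii). □

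### Conclusions

The number of depth values of a measure controls the number of its atoms, and it does so stably (Theorem 3.2). In each fixed dimension $d\ge2$, the extremal number of atoms is $2^{\Theta(m)}$ (Theorem 3.4). Among infinite sets of depth values, the well-ordered ones still force atomicity (Proposition 3.6). For $d\geq 2$, a single sequence decreasing to zero does not (Theorem 3.7).

We have not determined the base of the exponential growth. Our bounds place it between $2^c$ and $d$. Since our examples are planar, they do not show whether it increases with the dimension.

## References

[1] D. Bertschinger, J. Passweg, and P. Schnider, *Tukey depth histograms*, arXiv:2103.08665 (2021).

[2] Z. Buczolich, *Multifractal properties of convex hulls of typical continuous functions*, arXiv:1603.09162 (2016).

[3] D. L. Donoho and M. Gasko, *Breakdown properties of location estimates based on halfspace depth and projected outlyingness*, Ann. Statist. **20** (1992), 1803–1827.

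[4] G. A. Koshevoy, *The Tukey depth characterizes the atomic measure*, J. Multivariate Anal. **83** (2002), 360–364.

[5] P. Laketa and S. Nagy, *Reconstruction of atomic measures from their halfspace depth*, J. Multivariate Anal. **183** (2021), Paper No. 104727.

[6] P. Laketa and S. Nagy, *Partial reconstruction of measures from halfspace depth*, arXiv:2208.03959 (2022).

[7] P. Laketa, D. Pokorný, and S. Nagy, *Simple halfspace depth*, Electron. Commun. Probab. **27** (2022), article no. 59, 1–12.

[8] S. Nagy, *Halfspace depth does not characterize probability distributions*, Statist. Papers **62** (2021), 1135–1139.

[9] R. Rado, *A theorem on general measure*, J. London Math. Soc. **21** (1946), 291–300.

[10] R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, expanded ed., Cambridge University Press, Cambridge, 2014.

[11] A. Struyf and P. J. Rousseeuw, *Halfspace depth and regression depth characterize the empirical distribution*, J. Multivariate Anal. **69** (1999), 135–153.

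[12] J. W. Tukey, *Mathematics and the picturing of data*, Proceedings of the International Congress of Mathematicians (Vancouver, 1974), Vol. 2, 1975, pp. 523–531.
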